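# Upper and lower bounds on the expected run-time of certified nonconvex optimization on a given training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many gradient evaluations are needed, in expectation, to return a point that is guaranteed to be approximately stationary for a training loss. As in Flynn et al. (2020), the gradient of the loss is Lipschitz in both the parameters and the data. The number of parameters is unrestricted, and the allowed initial gap is large relative to the accuracy and the data diameter. For every training set we bound the optimal cost from both sides by two Wasserstein quantities. The first is the size of the smallest weighted validation set within a given distance of the training set. Here the bounds differ by a factor of three in that distance and two in the size. The second balances a concave transport cost against the $2/3$-quasinorm of the cluster weights. Here the bounds differ by a factor $O(\min\{q,\log 2n\})$ for $n$ points in $\mathbb R^q$, a constant in each fixed data dimension. The same hard instance determines, up to absolute constants, the complexity of nonconvex finite sums with arbitrary unequal smoothness constants.

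## 1 INTRODUCTION

Training a model on a set $Y_T\subset\mathbb R^q$ of $n$ examples leads to the problem
$$\min_{x\in\mathbb R^d} f_T(x),\qquad f_T(x)=\frac1n\sum_{y\in Y_T}f(y,x).$$
When the loss is smooth but not convex, one looks for an *$\epsilon$-stationary point*, meaning $\|\nabla f_T(x)\|^2\le\epsilon$.

Flynn et al. (2020) study algorithms whose run-time is random but whose output always meets a stationarity guarantee. Their SGD stops when the gradient of a validation function is small. They transfer this guarantee to $f_T$ through the Wasserstein distance between the two datasets, assuming that $\nabla_xf$ is $L$-Lipschitz in $x$ and $G$-Lipschitz in $y$. For a sufficiently close validation set, their bound on the expected number of gradient evaluations grows like $\epsilon^{-2}$ (their Corollary 12). For SVRG with a full-gradient test they obtain $O(n+n^{5/3}/\epsilon)$ (their Corollary 19).

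We determine how far such bounds can be improved by any algorithm, one training set at a time. Let $\Delta$ bound the initial gap, let $D$ be the diameter of $Y_T$, and put $\delta=\sqrt\epsilon/G$. With $\mu_T$ the empirical measure and $d_p$ the $p$-Wasserstein cost, the relevant quantities are
$$Q(\delta)=\min\{|\operatorname{supp}\nu|:d_1(\mu_T,\nu)\le\delta\},\qquad \Psi(\delta)=\min_\nu\Big\{\|\nu\|_{2/3}+\frac{d_{1/2}(\mu_T,\nu)}{\delta}\Big\}.$$

**Main contributions.** We count oracle calls only and allow $d$ to be arbitrarily large. We assume that $L\Delta/\epsilon$ exceeds an absolute constant and, in the first three items, that $L\Delta\ge2G^2D^2$.

- For every training set, the optimal expected number of calls of an algorithm that never errs satisfies (Theorem 13)
$$\max\Big\{Q(\delta)-1,\ \frac{c\,\Psi(\delta)}{\min\{q,\log_22n\}}\frac{L\Delta}{\epsilon}\Big\}\le \mathrm{IFO}_0(\epsilon)\le 2Q(\delta/3)+C\,\Psi(\delta)\frac{L\Delta}{\epsilon}.$$
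If errors are allowed with probability $1/3$, the same bounds hold without the $Q$ terms.
- A Wasserstein-close validation set is necessary. Even on the zero loss, an algorithm that never errs must query one, up to a single point (Proposition 9). If the gap bound holds for each example separately, the constants 2 and 3 above can be taken arbitrarily close to 1 by increasing $C$ (Corollary 8).
- On fine grids with $q\ge3$, guaranteeing stationarity is polynomially more expensive than achieving it with probability $2/3$ (Corollary 14).
- For an average of $n$ functions with smoothness constants $L_1,\dots,L_n>0$, whose mean plays the role of $L$, the optimal complexity is (Theorem 15)
$$\Theta\Big(n+\frac1n\Big(\sum_iL_i^{2/3}\Big)^{3/2}\frac{\Delta}{\epsilon}\Big).$$

### 1.1 Related work

Without regularity in the data, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use $O(n+\sqrt nL\Delta/\epsilon)$ calls. Importance sampling replaces $L$ by the mean of the $L_i$ (Tyurin et al., 2023). Our algorithm takes its normalized steps from SPIDER and its random refreshes from PAGE, but gives each term its own refresh rate.

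Matching lower bounds under mean-square smoothness are due to Fang et al. (2018) and Zhou and Gu (2019). The closest earlier lower bound is that of Peng et al. (2026). They obtain the $\sqrt n$ rate for individually smooth components with a common constant, by spreading a weak signal over all components at each stage of a chain. We use that idea too, along with chains of hidden random directions (Woodworth and Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). For equal $L_i$, Theorem 15 recovers their rate. A general training set requires signals that change on many time scales at once. The new ingredient here is a clock coordinate shared by all these scales.

Clusters in the data have been used to speed up stochastic methods (Allen-Zhu et al., 2016). Jadbabaie et al. (2020) exploit smoothness in the data to obtain upper bounds for strongly convex losses. The link between quantization and integration of Lipschitz functions is classical (see Creutzig et al., 2009), and Proposition 9 adapts its fooling-function argument. Our geometric step uses a variant of the radii and greedy selection of Mettu and Plaxton (2003), together with ball carving (Awerbuch, 1985; Charikar et al., 1998). We know of no published lower bound for this optimization problem that adapts to the training set.

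## 2 PRELIMINARIES

The initial point is $x_1=0$, and $L,G,\Delta,\epsilon$ are positive. The letters $c,C$ denote positive absolute constants that may change between occurrences. The first two assumptions are Assumptions 1 and 4 of Flynn et al. (2020), with a name for the initial gap.

**Assumption 1.** The loss $f:\mathbb R^q\times\mathbb R^d\to\mathbb R$ has a lower bound $f^*$ with $f_T(x_1)-f^*\le\Delta$. For each $y$, the map $\nabla_xf(y,\cdot)$ is $L$-Lipschitz.

**Assumption 2.** For each $x$, the map $\nabla_xf(\cdot,x)$ is $G$-Lipschitz.

The variance of a sampled gradient is then at most $G^2D^2$, and we do not treat it as a separate parameter. The next assumption fixes the parameter range, using the absolute constant $C_0\ge1$ of Proposition 11.

**Assumption 3.** $L\Delta\ge\max\{2G^2D^2,\ 8C_0^2\epsilon\}$.

All measures below are finitely supported probability measures. Write $f_\mu=\int f(y,\cdot)\,d\mu(y)$, and for $p>0$ let
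$$d_p(\mu,\nu)=\min_\omega\Big(\int\|y-y'\|^p\,d\omega(y,y')\Big)^{1/p},$$
where $\omega$ ranges over couplings of $\mu$ and $\nu$. Integrating Assumption 2 against a coupling gives
$$\|\nabla f_\mu(x)-\nabla f_\nu(x)\|\le G\,d_1(\mu,\nu).\tag{1}$$
Jensen's inequality gives $d_{1/2}\le d_1$. Also, $\sqrt{d_{1/2}}$ obeys the triangle inequality, since it is the 1-Wasserstein distance for the metric $\|y-y'\|^{1/2}$.

**Definition 4.** A call to the incremental first-order oracle (IFO) at any $(y,x)\in\mathbb R^q\times\mathbb R^d$ returns $f(y,x)$ and $\nabla_xf(y,x)$. An algorithm is an arbitrary measurable randomized procedure that knows $Y_T,L,G,\Delta,\epsilon,d$ and accesses $f$ only through the IFO. Its cost is its largest expected number of calls over losses satisfying Assumptions 1 and 2.

An algorithm is *certified* if, on every such loss, it returns an $\epsilon$-stationary point of $f_T$ with probability one. Let $\mathrm{IFO}_0(\epsilon)$ be the supremum over $d$ of the infimal cost of a certified algorithm. Define $\mathrm{IFO}_{1/3}(\epsilon)$ in the same way for success probability at least $2/3$.

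**Definition 5.** For $\delta>0$, $Q(\delta)$ is the least support size of a measure $\nu$ on $\mathbb R^q$ with $d_1(\mu_T,\nu)\le\delta$. With $\|\nu\|_{2/3}=(\sum_y\nu(y)^{2/3})^{3/2}$, the number $\Psi(\delta)$ is the minimum of $\|\nu\|_{2/3}+d_{1/2}(\mu_T,\nu)/\delta$ over measures $\nu$ on $Y_T$.

Thus a validation set may carry weights and is chosen by the algorithm. Taking $\nu$ to be $\mu_T$ or a point mass shows that $1\le\Psi(\delta)\le\min\{\sqrt n,\,1+D/\delta\}$. From now on,
$$\delta=\sqrt\epsilon/G,\qquad \kappa=\min\{q,\log_22n\}.$$

## 3 CLUSTERED VARIANCE REDUCTION

We begin with the algorithm. Suppose the gradient of an objective $\bar f$ is a finite sum $\sum_k\varphi_k$, where each term can be evaluated with at most two IFO calls. Fix a tolerance $\zeta>0$. Suppose that $\varphi_k$ is $2w_kL$-Lipschitz and $\|\varphi_k\|\le w_k\rho_k$, where $w_k>0$ and $\rho_k\in[\zeta,\infty]$. Choose variance budgets $v_k>0$ with $\sum_kv_k\le3$, and set
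$$\pi_k=\min\Big\{1,\frac{w_k^2\rho_k^2}{v_k\zeta^2}\Big\},\qquad p_k=\min\Big\{1,\frac{w_k}{\sqrt{v_k\pi_k}}\Big\},\qquad c_k=\min\Big\{\frac{w_k}{\sqrt{v_k}},\frac{w_k^2\rho_k}{v_k\zeta}\Big\}.$$
The operation $\mathrm{thin}(\pi,a)$ uses a fresh coin. With probability $\pi$ it evaluates $a$ and returns $a/\pi$. Otherwise it returns $0$ at no cost.

> **Algorithm 1: Search with separate refresh rates**
>
> 1. Set $m=\lceil4L\Delta/\zeta^2\rceil$ and $g_{1,k}=\mathrm{thin}(\pi_k,\varphi_k(x_1))$ for every $k$.
> 2. For $t=1,\dots,m$:
>    - Set $g_t=\sum_kg_{t,k}$ and $x_{t+1}=x_t-\frac{\zeta}{2L}\,g_t/\|g_t\|$, with $0/0=0$.
>    - Independently for each $k$, with probability $p_k$ set $g_{t+1,k}=\mathrm{thin}(\pi_k,\varphi_k(x_{t+1}))$. Otherwise set $g_{t+1,k}=g_{t,k}+\mathrm{thin}\big(p_k\pi_k,\ \varphi_k(x_{t+1})-\varphi_k(x_t)\big)$.
> 3. Return $\hat x=x_t$ for $t$ uniform in $\{1,\dots,m\}$.

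**Proposition 6.** *Let $\nabla\bar f$ be $L$-Lipschitz and $\bar f(x_1)-\inf\bar f\le\Delta$. Then $\mathbb E\|\nabla\bar f(\hat x)\|\le6\zeta$, and the expected number of calls is at most*
$$2\sum_k\min\{1,c_k\rho_k/\zeta\}+6m\sum_kc_k.$$

We apply this with terms for the cluster centers and terms for the differences between examples and their centers. Optimizing the budgets produces the exponent $2/3$ for the first kind and $1/2$ for the second.

**Corollary 7.** *Let Assumptions 1–3 hold and $0<\zeta\le\sqrt\epsilon$. Let $\mu,\nu$ be supported in the convex hull of $Y_T$, with $f_\mu(x_1)-f^*\le\Delta$. Then Algorithm 1 achieves $\mathbb E\|\nabla f_\mu(\hat x)\|\le6\zeta$ with expected cost at most*
$$C\Big(\|\nu\|_{2/3}+\frac{G\,d_{1/2}(\mu,\nu)}{\zeta}\Big)\frac{L\Delta}{\zeta^2}.$$

Repeating the search until a validation test passes gives a certified algorithm.

**Corollary 8.** *Under Assumption 3,*
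$$\mathrm{IFO}_{1/3}(\epsilon)\le C\Psi(\delta)\frac{L\Delta}\epsilon,\qquad \mathrm{IFO}_0(\epsilon)\le2Q(\delta/3)+C\Psi(\delta)\frac{L\Delta}\epsilon.$$
*On the subclass of losses with $f(y,x_1)-f^*\le\Delta$ for all $y\in\mathbb R^q$, and for any $\alpha\in(0,1)$, there is a certified algorithm of cost at most*
$$(1+\alpha)\,Q((1-\alpha)\delta)+C\alpha^{-6}\Psi(\delta)\frac{L\Delta}\epsilon.$$

The proofs are in Appendix A.

## 4 THE COST OF VALIDATION

Inequality (1) is one way to certify a point. The next result shows that no other certificate uses appreciably fewer examples.

**Proposition 9.** *Let $L\Delta\ge2G^2D^2$ and $d\ge1$, and fix $y_0\in Y_T$. Run a certified algorithm on the loss $f\equiv0$. Almost surely, the data points it queries, together with $y_0$, support a measure $\nu$ with $d_1(\mu_T,\nu)\le\delta$. In particular, it makes at least $Q(\delta)-1$ calls.*

The proof is in Appendix B.

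## 5 THE COST OF SEARCH

The lower bound for finding the point has an analytic part and a geometric part. They are connected by the following notion.

**Definition 10.** Let $\mu$ be a measure on a set $\mathcal Y$. A *bump system of order $P$* is a finite family of functions $b_i:\mathcal Y\to[0,r_i]$, at most one of which is nonzero at any point, such that the numbers $\beta_i=\int b_i\,d\mu$ are positive and
$$r_i\ge1,\qquad \sum_i\beta_i^2=1,\qquad \beta_i^2r_i\le1/P.$$

The single function $b\equiv1$ is always a system of order 1.

**Proposition 11.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $\mu$ has a bump system of order $P$ and $L\Delta\ge8C_0^2\epsilon$. Then for some $d$ there is a family of losses on $\mathcal Y\times\mathbb R^d$ such that:*

*(a) Each $\nabla_xf(y,\cdot)$ is $L$-Lipschitz, $f(y,0)=0$, $f_\mu\ge-\Delta/2$, and $f\ge-\Delta/2-4C_0^2\epsilon\max_ir_i^2/L$.*

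*(b) $\|\nabla_xf(y,x)-\nabla_xf(y',x)\|\le2C_0\sqrt\epsilon\sum_i|b_i(y)-b_i(y')|$.*

*(c) Any algorithm that finds an $\epsilon$-stationary point of $f_\mu$ with probability at least $2/3$ on every member makes at least $cPL\Delta/\epsilon$ expected calls on some member.*

*Proof sketch.* One coordinate acts as a clock. A stationary point must be aligned with the last of $N\asymp L\Delta/\epsilon$ hidden directions, called keys. The oracle discloses a key only when the clock is near its index, a nearby key is presented, and enough current *hints* are presented.

Hints are further hidden directions, visible only from data inside a bump. Bump $i$ replaces its hint every $r_i$ units of clock time, which is as fast as smoothness allows at amplitude $r_i$. An unused current hint contributes about $\beta_i^2$ to the squared gradient, so the gradient stays large while a key is withheld.

One call discloses at most four hints. Each supplies weight $\beta_i^2$ for $O(r_i)$ units of time, while the keys demand constant total weight for $N$ units. Hence $\Omega(NP)$ calls are needed. The full proof is in Appendix C. $\square$

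The geometric part says that a training set which clusters poorly carries a bump system of high order.

**Proposition 12.** *For every training set and every $\delta'>0$, the measure $\mu_T$ has a bump system on $\mathbb R^q$ of order at least $c\Psi(\delta')/\kappa$, in which each $b_i$ is $(1/\delta')$-Lipschitz and $r_i\le\max\{1,D/\delta'\}$.*

## 6 OPTIMAL RUN-TIMES

Combining the preceding sections gives the main result. The proofs for this section are in Appendix D.

**Theorem 13.** *For every training set, under Assumption 3,*
$$\frac c\kappa\,\Psi(\delta)\frac{L\Delta}\epsilon\le\mathrm{IFO}_{1/3}(\epsilon)\le C\,\Psi(\delta)\frac{L\Delta}\epsilon$$
*and*
$$\max\Big\{Q(\delta)-1,\ \frac c\kappa\,\Psi(\delta)\frac{L\Delta}\epsilon\Big\}\le\mathrm{IFO}_0(\epsilon)\le2Q(\delta/3)+C\,\Psi(\delta)\frac{L\Delta}\epsilon.$$
*The lower bounds also hold on the subclass in Corollary 8.*

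As an illustration, we evaluate the two quantities for data in a cube.

**Corollary 14.** *Let $Y_T\subset[0,1]^q$ and $\delta\le1$, and let Assumption 3 hold. With constants depending only on $q$,*
$$\mathrm{IFO}_0(\epsilon)=O\Big(\min\{n,\delta^{-q}\}+\min\{\sqrt n,\delta^{-q/(q+2)}\}\frac{L\Delta}\epsilon\Big).$$
*This order is attained on every grid $\{1/J,\dots,J/J\}^q$. The same statements hold for $\mathrm{IFO}_{1/3}$ with the first term removed.*

Fix $L,G,\Delta$ and take a grid with $n\ge\delta^{-q}$. The certified run-time then has order $\epsilon^{-7/6}$ for $q=1$, $\epsilon^{-5/4}$ for $q=2$, and $\epsilon^{-q/2}$ for $q\ge3$. In the last case validation dominates search.

Propositions 6 and 11 do not require a metric on the data, so they also apply to ordinary finite sums.

**Theorem 15.** *Let $L_1,\dots,L_n>0$ have mean $\bar L$, with $\bar L\Delta\ge8C_0^2\epsilon$. Consider objectives $\bar f=\frac1n\sum_if_i$ in unrestricted dimension, where $\nabla f_i$ is $L_i$-Lipschitz and $\bar f(x_1)-\inf\bar f\le\Delta$. The optimal expected number of component evaluations needed to find an $\epsilon$-stationary point is*
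$$\Theta\Big(n+\frac1n\Big(\sum_iL_i^{2/3}\Big)^{3/2}\frac\Delta\epsilon\Big),$$
*with absolute constants, both for certified algorithms and for success probability $2/3$.*

For example, let $L_i\propto i^{-3/2}$ and $\bar L=1$. The coefficient of $\Delta/\epsilon$ has order $(\log n)^{3/2}$. The importance-sampling upper bound gives $\sqrt n$. Applying the equal-constant lower bound to the $k$ roughest components gives only a constant, whatever $k$ is.

## 7 DISCUSSION

The Wasserstein distance entered the analysis of early stopping as a sufficient condition for trusting a validation set. In the range of Assumption 3, closeness in this distance is also necessary for certification. A second transport cost, of order $1/2$, controls the work needed to find the point being certified.

Our model does not charge for clustering the known training set, and the lower bound for search uses many parameters. Two questions remain within the model. One is whether the factor $\kappa$ reflects a real saving available for high-dimensional data. The other is what replaces $Q$ and $\Psi$ when $L\Delta$ is much smaller than $G^2D^2$, so that the lower bound on the loss itself restricts the gradients.

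# Appendix

## A Analysis of Clustered Variance Reduction

### Proof of Proposition 6

Let $e_{t,k}=g_{t,k}-\varphi_k(x_t)$. The initial errors are independent and centered. Given the history through $x_{t+1}$, the errors $e_{t+1,k}$ are independent with means $(1-p_k)e_{t,k}$. By induction, $\mathbb E\langle e_{t,k},e_{t,l}\rangle=0$ for $k\ne l$.

An initialization or refresh has mean squared error $(1/\pi_k-1)\|\varphi_k\|^2\le v_k\zeta^2$. The other update occurs only if $p_k<1$. Since $\|\varphi_k(x_{t+1})-\varphi_k(x_t)\|\le w_k\zeta$, it adds variance at most $w_k^2\zeta^2/(p_k\pi_k)=p_kv_k\zeta^2$. Therefore
$$\mathbb E\|e_{t+1,k}\|^2\le(1-p_k)\mathbb E\|e_{t,k}\|^2+2p_kv_k\zeta^2.$$
It follows that $\mathbb E\|e_{t,k}\|^2\le2v_k\zeta^2$ for all $t$. The total error $e_t=\sum_ke_{t,k}$ thus satisfies $\mathbb E\|e_t\|^2\le6\zeta^2$.

We have $\langle\nabla\bar f(x_t),g_t/\|g_t\|\rangle\ge\|\nabla\bar f(x_t)\|-2\|e_t\|$, also when $g_t=0$. Smoothness gives
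$$\bar f(x_{t+1})\le\bar f(x_t)-\frac\zeta{2L}\Big(\|\nabla\bar f(x_t)\|-2\|e_t\|-\frac\zeta4\Big).$$
Summing and taking expectations,
$$\mathbb E\|\nabla\bar f(\hat x)\|\le\frac{2L\Delta}{\zeta m}+2\sqrt6\,\zeta+\frac\zeta4\le6\zeta.$$

In expectation, term $k$ costs at most $2\pi_k$ calls initially and $6p_k\pi_k$ calls per step. The definitions give $p_k\pi_k\le w_k\sqrt{\pi_k/v_k}=c_k$ and $p_k\ge\zeta/\rho_k$. Hence $\pi_k\le\min\{1,c_k\rho_k/\zeta\}$, which proves the cost bound. $\square$

### Proof of Corollary 7

Fix $y_0\in Y_T$ and a coupling $\omega$ that is optimal for $d_{1/2}(\mu,\nu)$. Write
$$\nabla f_\mu=\nabla_xf(y_0,\cdot)+\sum_{y'}\nu(y')\big[\nabla_xf(y',\cdot)-\nabla_xf(y_0,\cdot)\big]+\sum_{y,y'}\omega(y,y')\big[\nabla_xf(y,\cdot)-\nabla_xf(y',\cdot)\big],$$
omitting terms of weight zero. Use the following parameters.

| Term | $w$ | $\rho$ | $v$ |
|---|---|---|---|
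| first | $1$ | $\infty$ | $1$ |
| center $y'$ | $\nu(y')$ | $\max\{GD,\zeta\}$ | $w^{2/3}/Z$ |
| pair $(y,y')$ | $\omega(y,y')$ | $\max\{G\lVert y-y'\rVert,\zeta\}$ | $w\sqrt\rho/M$ |

Here $Z=\sum_{y'}\nu(y')^{2/3}$, and $M$ is the sum of $w\sqrt\rho$ over pairs. Thus $M\le\sqrt{Gd_{1/2}(\mu,\nu)}+\sqrt\zeta$. Using the first expression in $c_k$ for centers and the second for pairs,
$$\sum_kc_k\le1+Z^{3/2}+\frac{M^2}\zeta\le3+\|\nu\|_{2/3}+\frac{2Gd_{1/2}(\mu,\nu)}\zeta.$$
Assumption 3 implies $\max\{1,GD/\zeta\}\le m\le5L\Delta/\zeta^2$. So the cost in Proposition 6 is at most $2+8m\sum_kc_k$. The claim follows because $\|\nu\|_{2/3}\ge1$. $\square$

### Proof of Corollary 8

Let $\nu$ attain $\Psi(\delta)$. Apply Corollary 7 with $\mu=\mu_T$ and $\zeta=\sqrt\epsilon/36$. By Markov's inequality, $\|\nabla f_T(\hat x)\|$ exceeds $\sqrt\epsilon$ with probability at most $1/6$. This proves the first bound.

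Next choose $\mu_V$ with $Q(\delta/3)$ atoms and $d_1(\mu_T,\mu_V)\le\delta/3$. Repeat the search independently from $x_1$ until $\|\nabla f_{\mu_V}(\hat x)\|\le2\sqrt\epsilon/3$. By (1), every accepted point is $\epsilon$-stationary for $f_T$. Also by (1), the test passes whenever $\|\nabla f_T(\hat x)\|\le\sqrt\epsilon/3$, which has probability at least $1/2$. The expected number of rounds is at most 2, and Wald's identity gives the second bound.

For the last bound, choose $\mu_V$ attaining $Q((1-\alpha)\delta)$. Projecting its atoms onto the convex hull of $Y_T$ does not increase their distances to training points, so assume they lie there. On the subclass, $f_{\mu_V}(x_1)-f^*\le\Delta$. Moreover,
$$d_{1/2}(\mu_V,\nu)\le2\delta+2d_{1/2}(\mu_T,\nu).$$
Apply Corollary 7 with $\mu=\mu_V$ and $\zeta=\alpha^2\sqrt\epsilon/12$, at cost $C\alpha^{-6}\Psi(\delta)L\Delta/\epsilon$ per search. Accept when $\|\nabla f_{\mu_V}(\hat x)\|\le\alpha\sqrt\epsilon$. Accepted points are $\epsilon$-stationary by (1). A round fails with probability at most $\alpha/2$, so the expected number of rounds is at most $1+\alpha$. $\square$

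## B Analysis of Validation

### Proof of Proposition 9

The case $D=0$ is trivial. Otherwise let $R=GD/L$ and consider the losses
$$f'(y,x)=G\,b(y)\,R\sin\frac{x^{(1)}-s}{R},\qquad b(y)=\min\{D,(\operatorname{dist}(y,X')-\eta)_+\}.$$
Here $x^{(1)}$ is the first coordinate, $s$ and $\eta>0$ are rational, and $X'\subset\mathbb Q^q$ is finite and nonempty. This family is countable. Each gradient is $L$-Lipschitz in $x$ and $G$-Lipschitz in $y$, and $|f'|\le G^2D^2/L\le\Delta/2$. So, outside a single null set of random seeds, the algorithm halts on the zero loss and is correct on all these losses.

Fix such a seed. Let $\hat x$ be the output on the zero loss, and let $X$ consist of $y_0$ and the queried data points. Suppose that $\int\operatorname{dist}(y,X)\,d\mu_T>\delta$.

Choose $X'$ within Hausdorff distance $\eta$ of $X$. Then $b=0$ on $X$, so the run on $f'$ is identical and also returns $\hat x$. On $Y_T$ we have $\operatorname{dist}(y,X)\le D$, and therefore $b(y)\ge\operatorname{dist}(y,X)-2\eta$. For small $\eta$ and $s$ close to $\hat x^{(1)}$, this gives $\|\nabla f'_T(\hat x)\|>G\delta=\sqrt\epsilon$, a contradiction.

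Hence moving each training point to a nearest point of $X$ defines the required measure $\nu$. $\square$

## C Analysis of Search

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\chi(s)=\sigma(s+1)-\sigma(s),\qquad \xi(s)=\sigma(s+2)-\sigma(s-1),\qquad \psi(s)=8\int_0^s\xi(t/8)\,dt.$$
These functions have the following properties.

- $\chi\ge0$ vanishes outside $(-1,1)$, $\int\chi=1$, $\sum_{t\in\mathbb Z}\chi(s-t)=1$, and $\sum_{t\ge1}\chi(s-t)=\sigma(s)$.
- $\xi\in[0,1]$ equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.
- $0\le\psi'\le8$, $\psi'=8$ on $[-8,8]$, and $|\psi(s)|\le\min\{128,8|s|\}$.

For a unit vector $\theta$, let
$$a_\theta(u)=\langle\theta,u\rangle-\tfrac12\sqrt{1+\|u\|^2}.$$
Its gradient and Hessian are bounded by absolute constants. It is negative whenever $\langle\theta,u\rangle\le\|u\|/2$.

**Lemma 16.** *Let $\lambda,p\ge0$, and suppose that $p\ge8$ if $|\langle\theta,u\rangle|\le8$. If $\|u-\lambda\nabla a_\theta(u)-p\theta\|\le1$, then $a_\theta(u)\ge2$.*

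*Proof.* Write $u=s\theta+u_\perp$. Since $\langle\theta,\nabla a_\theta\rangle\ge1/2$, the component along $\theta$ gives $s\ge p-1\ge-1$. Either $s>8$ or $p\ge8$, so $s\ge7$. The orthogonal component is $u_\perp$ times a scalar that is at least 1, so $\|u_\perp\|\le1$. Thus $a_\theta(u)\ge s-\frac12\sqrt{2+s^2}\ge(s-\sqrt2)/2\ge2$. $\square$

### Proof of Proposition 11

**Construction.** Fix integers $N,d_0\ge1$. The parameter $x$ consists of a clock $z\in\mathbb R$, key blocks $u_t\in\mathbb R^{d_0}$ for $1\le t\le N$, and hint blocks $h_{ij}\in\mathbb R^{d_0}$ for each bump $i$ and $0\le j\le N$. Each block has a hidden unit vector, $\theta_t$ or $\theta_{ij}$. Put
$$a_0=2,\qquad a_t=a_{\theta_t}(u_t),\qquad a_{ij}=a_{\theta_{ij}}(h_{ij}/\beta_i),$$
and define
$$\begin{aligned}
W&=\sum_{i,j}\beta_i^2\,\chi(z/r_i-j)\,\sigma(a_{ij}),\\
A&=\sum_{t=0}^N\xi(z-t)\,\sigma(a_t),\\
S&=\sum_{t=1}^N\xi(z-t)\big(128+\psi(\langle\theta_t,u_t\rangle)\big),\\
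U&=\int_0^z(2\sigma(s)-1)\,ds-2\sum_{t=1}^N\sigma(a_t-1)\int_{-\infty}^z\chi(s-t)\,ds,\\
H_i&=r_i\sum_j\xi(z/r_i-j)\,\psi(\langle\theta_{ij},h_{ij}\rangle/r_i).
\end{aligned}$$
Here $W$ is the weight of the current hints that are presented, $A$ detects a key near the clock, and $S$ discloses nearby keys. All three are nonnegative. The function $U$ drives the clock, and $H_i$ discloses the hints of bump $i$.

With $V=\sigma(4W-1)AS$, the unscaled loss is
$$g(y,x)=KU-V+\frac12\sum_t\|u_t\|^2+\frac12\sum_{i,j}\|h_{ij}\|^2-\sum_ib_i(y)H_i.$$
The absolute constant $K$ is chosen in Step 2. The mean $\bar g=\int g(y,\cdot)\,d\mu$ is obtained by replacing $b_i(y)$ with $\beta_i$.

**Step 1: regularity.** Call a function *tame* if its value, gradient norm and Hessian operator norm are bounded by absolute constants. Products of a bounded number of tame functions are tame.

At any point, at most four summands of $A$, $S$ or $H_i$ have a nonzero value or derivative. Hence $A$ and $S$ are tame, and $H_i(x)=r_i\hat H_i(x/r_i)$ with $\hat H_i$ tame. In particular,
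$$|H_i|\le Cr_i,\qquad\|\nabla H_i\|\le C,\qquad\|\nabla^2H_i\|\le C/r_i.$$

In $W\in[0,1]$, at most two indices $j$ are active for each $i$. Since $r_i\ge1$, the first and second derivatives of $W$ in a direction $\dot x$ are bounded respectively by
$$C\sum_{\text{active}}\big(\beta_i^2|\dot z|+\beta_i\|\dot h_{ij}\|\big)\le C\|\dot x\|,\qquad C\sum_{\text{active}}\big(\beta_i^2\dot z^2+\|\dot h_{ij}\|^2\big)\le C\|\dot x\|^2.$$
Here we used $\sum_i\beta_i^2=1$ and Cauchy–Schwarz. Thus $W$ and $V$ are tame.

The Hessian of $U$ in the key variables is block diagonal with bounded blocks. Its derivatives involving $z$ receive contributions from at most two indices $t$. So $\|\nabla^2U\|\le C$. Also $U\ge-1-2N$.

Finally, $\frac12\|h_{ij}\|^2-8\beta_i\|h_{ij}\|\ge-32\beta_i^2$, and at most four terms of each $H_i$ are active. This gives $\frac12\sum\|h_{ij}\|^2-\sum\beta_iH_i\ge-128$.

Recall that at most one $b_i(y)\le r_i$ is nonzero. Once $K$ is fixed, there is therefore an absolute $C_0\ge1$ such that
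$$\|\nabla_x^2g\|\le C_0,\qquad\|\nabla H_i\|\le C_0,\qquad\bar g\ge-C_0N,\qquad g\ge-C_0\big(N+\max_ir_i^2\big).\tag{2}$$
Direct substitution gives $g(y,0)=0$.

**Step 2: a small gradient requires the last key.** We show that
$$\|\nabla\bar g(x)\|\le\tfrac12\quad\Longrightarrow\quad a_N>1.\tag{3}$$
Suppose that $\|\nabla\bar g(x)\|\le1/2$ and $a_N\le1$.

Let $h$ collect all hint blocks. Then $\nabla_h\bar g=h-\nabla_hV-\sum_i\beta_i\nabla_hH_i$. Different bumps use different blocks, so the last sum has norm at most $8(4\sum\beta_i^2)^{1/2}=16$. Hence $\|h\|\le C$, with $C$ independent of $K$. Using $|\psi(s)|\le8|s|$ and $r_i\ge1$,
$$\Big|\sum_i\beta_i\partial_zH_i\Big|\le C\sum_{\text{active}}\beta_i\|h_{ij}\|\le C\|h\|.$$
Thus $|\partial_z\bar g-K\partial_zU|\le C_1$ for an absolute $C_1$ independent of $K$. Fix $K=C_1+1$. Then
$$|\partial_zU|<1.\tag{4}$$

Put $o_t=\sigma(a_t-1)$ for $1\le t\le N$, and $o_t=0$ for $t>N$. Differentiating $U$,
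$$\partial_zU=-1+2\sum_{t\ge1}\chi(z-t)(1-o_t).\tag{5}$$
By (4), the sum lies strictly between 0 and 1. Because it is positive, $z>0$. Because it is less than 1, some $t\in\{0,\dots,N\}$ has $|z-t|<1$ and $a_t>1$. This $t$ is not $N$. Consequently $0<z<N$ and $A\ge1$.

Consider a hint with $\chi(z/r_i-j)>0$, so that $\xi(z/r_i-j)=1$. With $u=h_{ij}/\beta_i$ and $\theta=\theta_{ij}$,
$$\beta_i^{-1}\nabla_{h_{ij}}\bar g=u-\lambda\nabla a_\theta(u)-p\theta,$$
where
$$\lambda=4\sigma'(4W-1)AS\,\chi(z/r_i-j)\,\sigma'(a_{ij})\ge0,\qquad p=\psi'(\beta_i\langle\theta,u\rangle/r_i).$$
Since $\beta_i\le1\le r_i$, these coefficients meet the conditions of Lemma 16. So either $\sigma(a_{ij})=1$ or $\|\nabla_{h_{ij}}\bar g\|>\beta_i$. As $0<z/r_i<N$, we have $\sum_{j=0}^N\chi(z/r_i-j)=1$. Therefore
$$1-W=\sum_{i,j}\beta_i^2\chi(z/r_i-j)\big(1-\sigma(a_{ij})\big)\le\|\nabla\bar g\|^2\le\tfrac14.$$
In particular, $\sigma(4W-1)=1$.

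Now consider any $t\ge1$ with $|z-t|<1$. Necessarily $t\le N$. The gradient $\nabla_{u_t}\bar g$ has the form in Lemma 16, with
$$\lambda=2K\sigma'(a_t-1)\int_{-\infty}^z\chi(s-t)\,ds+S\sigma'(a_t)\ge0,\qquad p=A\,\psi'(\langle\theta_t,u_t\rangle).$$
Since $A\ge1$, the lemma gives $a_t\ge2$, so $o_t=1$. Then (5) gives $\partial_zU=-1$, contradicting (4). This proves (3).

**Step 3: what the oracle discloses.** Draw the hidden vectors independently and uniformly from the sphere. We define a simulated oracle that maintains a set of *revealed* vectors, initially empty.

At a query $(y,x)$, form $\tilde g,\tilde W,\tilde A$ by replacing the factors $\sigma(a_t)$, $\sigma(a_t-1)$ and $\sigma(a_{ij})$ of all currently unrevealed vectors with zero. Then proceed as follows.

1. If some $b_i(y)>0$, reveal the at most four hints $\theta_{ij}$ with $|z/r_i-j|<2$.
2. If $\tilde W(x)>1/4$ and $\tilde A(x)>0$, reveal the keys $\theta_t$ with $|z-t|<2$.
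3. Return $\tilde g(y,x)$ and $\nabla_x\tilde g(y,x)$.

If the condition in rule 2 fails, the smooth nonnegative function $\sigma(4\tilde W-1)\tilde A$ vanishes at $x$. Its gradient then vanishes too, so $S$ does not affect the answer. Thus every answer depends only on revealed vectors, and the choice of which vectors to reveal is determined by the history. Given the algorithm's random seed and all vectors revealed so far, the others remain independent and uniform.

Let $B=\lfloor NP/112\rfloor$, and run the simulation for at most $B$ calls. Call the run *good* if, at each query and at the output if one is produced, every vector $\theta$ not previously revealed satisfies $\langle\theta,v\rangle\le\|v\|/2$ for its block $v$. By Chebyshev's inequality, each such condition fails with conditional probability at most $4/d_0$. The number of conditions is bounded independently of $d_0$. Choose $d_0$ so large that the run is good with probability at least $5/6$.

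In a good run, the deleted factors vanish in a neighborhood of each query. The simulated and true runs therefore coincide.

**Step 4: counting calls.** The indices of the revealed keys, together with 0, always form an interval of integers. Indeed, rule 2 requires $(z-2,z+2)$ to contain one of them, and then reveals every key in that interval.

Suppose $\theta_N$ is revealed. Then every $\theta_t$ has been revealed, at a query with $|z-t|<2$ and $\tilde W>1/4$. If $\mathcal R$ is the final set of revealed hints, it follows that
$$\frac14<\sum_{(i,j)\in\mathcal R}\beta_i^2\,\mathbf 1\{|t-jr_i|<r_i+2\},\qquad t=1,\dots,N.$$
Each hint is counted for at most $2r_i+5\le7r_i$ values of $t$. Summing over $t$,
$$\frac N4<\sum_{(i,j)\in\mathcal R}7\beta_i^2r_i\le\frac{7|\mathcal R|}P\le\frac{28B}P\le\frac N4,$$
which is impossible. So $\theta_N$ is never revealed.

Any output of a good run therefore has $a_N<0$, and by (3) it has $\|\nabla\bar g\|>1/2$. The probability of succeeding within $B$ calls is thus at most $1/6$. An algorithm with success probability at least $2/3$ makes more than $B$ calls with probability at least $1/2$. Its expected cost is at least $NP/224$ for some choice of the hidden vectors.

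**Step 5: scaling.** Set
$$R=\frac{2C_0\sqrt\epsilon}L,\qquad N=\Big\lfloor\frac{L\Delta}{8C_0^2\epsilon}\Big\rfloor\ge1,\qquad f(y,x)=2\sqrt\epsilon\,R\,g(y,x/R).$$
Then (a) and (b) follow from (2). A point $x$ is $\epsilon$-stationary for $f_\mu$ exactly when $\|\nabla\bar g(x/R)\|\le1/2$. Since $N\ge L\Delta/(16C_0^2\epsilon)$, Step 4 gives (c). $\square$

### Proof of Proposition 12

We use a standard decomposition, with a proof for completeness. Balls $\mathcal B(y,t)$ are closed.

**Lemma 17.** *For any $X\subseteq Y_T$ and $s>0$, there are subsets of $X$ of diameter at most $s/2$, at mutual distance at least $s/(8\kappa)$, with total mass at least $\mu_T(X)/2$.*

*Proof.* Suppose first that $\kappa=q$. Draw centers independently and uniformly from a ball containing the $s/4$-neighborhood of $X$. Each center removes all remaining points within distance $s/4$, and keeps as its subset those within $(1-\frac1{2q})s/4$. The subsets have the required diameter and separation. The center that removes $y$ is uniform in $\mathcal B(y,s/4)$, so $y$ is kept with probability $(1-\frac1{2q})^q\ge1/2$. Some outcome therefore keeps half the mass.

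Suppose now that $\kappa=\log_22n$, and let $t=s/(8\kappa)$. Choose a remaining point $y$. Take the least $j\ge0$ such that $\mathcal B(y,(j+1)t)$ contains at most twice as many remaining points as $\mathcal B(y,jt)$. Then $j\le\log_2n$, so $jt\le s/8$. Keep the remaining points of the inner ball as a subset, remove those of the outer ball, and repeat. $\square$

Rescale the data so that $\delta'=1$. Write $\mu=\mu_T$ and $\Psi=\Psi(1)$, and set
$$\lambda=16\kappa,\qquad P=\frac\Psi{2700\lambda},\qquad\Lambda=\frac{\lambda^3}P.$$
If $P<1$, the constant bump suffices. Assume $P\ge1$, and define
$$\ell(y)=\min\{t>0:\mu(\mathcal B(y,t))^2\,t^3\ge\Lambda\},\qquad M=\int\sqrt\ell\,d\mu.$$
The inclusion $\mathcal B(y,t)\subseteq\mathcal B(y',t+\|y-y'\|)$ shows that $\ell$ is 1-Lipschitz. On $Y_T$ we have $\ell\le\max\{D,\lambda\}$.

**Step 1: $M$ is large.** Scan $Y_T$ in nondecreasing order of $\ell$. If an earlier center lies within $4\ell(y)$ of $y$, assign $y$ to one such center. Otherwise make $y$ a center, assigned to itself. Let $\nu$ give each center its assigned mass. Then
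$$d_{1/2}(\mu,\nu)\le4M^2,\qquad\sum_{\text{centers }e}\nu(e)\sqrt{\ell(e)}\le M.$$

The balls $\mathcal B(e,\ell(e))$ around the centers are disjoint. Every training point $y$ in such a ball has $\ell(y)\ge\frac34\ell(e)$. Otherwise the center of $y$ would precede $e$ and lie within $4\ell(e)$ of it. By the definition of $\ell$,
$$\sum_e\frac1{\ell(e)}\le\frac1{\sqrt\Lambda}\sum_e\mu(\mathcal B(e,\ell(e)))\sqrt{\ell(e)}\le\frac{2M}{\sqrt\Lambda}.$$
Hölder's inequality now gives
$$\|\nu\|_{2/3}\le\Big(\sum_e\nu(e)\sqrt{\ell(e)}\Big)\Big(\sum_e\frac1{\ell(e)}\Big)^{1/2}\le M\Big(\frac{2M}{\sqrt\Lambda}\Big)^{1/2}.$$
If $M<25\sqrt{\lambda P}$, these bounds yield $\Psi\le177P+2500\lambda P<2700\lambda P=\Psi$. Hence $M\ge25\sqrt{\lambda P}$.

**Step 2: constructing the bumps.** For $s=2^k$ with $k\in\mathbb Z$, let $X_s=\{y\in Y_T:s\le\ell(y)<2s\}$. Levels with $s<\lambda$ contribute at most $\sqrt{2\lambda}$ to $M$. Among the other levels, retain either those with even $k$ or those with odd $k$, so that
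$$\sum_{\text{retained }s}\mu(X_s)\sqrt s\ge\frac{M-\sqrt{2\lambda}}{2\sqrt2}\ge8\sqrt{\lambda P}.\tag{6}$$

Apply Lemma 17 to each retained $X_s$. If $y$ belongs to a resulting subset, that subset lies in $\mathcal B(y,t)$ for every $t\in[s/2,s)$. Since $t<\ell(y)$, letting $t\uparrow s$ shows that its mass is at most $w_s=\sqrt\Lambda\,s^{-3/2}$.

Merge the subsets at level $s$ greedily into groups of mass between $w_s$ and $2w_s$, discarding mass less than $w_s$. There are at least $\mu(X_s)/(4w_s)-1/2$ groups. For each group $E$, put $r=s/\lambda$ and take the function $(r-\operatorname{dist}(y,E))_+$. Multiply it by a factor at most 1 so that its integral is $\beta=w_sr$. This bump is 1-Lipschitz, and
$$1\le r\le\max\{1,D\},\qquad\beta^2r=\Lambda/\lambda^3=1/P.$$

Groups at the same level are at least $s/(8\kappa)=2r$ apart. For retained levels $s<s'$ we have $s'\ge4s$. Because $\ell$ is 1-Lipschitz, their groups are at least $s'-2s\ge s'/2\ge r+r'$ apart. So at most one bump is nonzero at any point.

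Finally, by (6) and $P\ge1$,
$$\sum\beta^2\ge\sum_{\text{retained }s}\Big(\frac{\mu(X_s)\sqrt s}{4\sqrt{\lambda P}}-\frac\lambda{2Ps}\Big)\ge2-\frac1P\ge1.$$
Scaling all bumps down by a common factor makes this sum equal to 1 and preserves the other requirements. $\square$

## D Analysis of the Optimal Run-times

### Proof of Theorem 13

Corollary 8 gives the upper bounds, and Proposition 9 gives the term $Q(\delta)-1$.

Apply Proposition 12 with $\delta'=4C_0\delta$. Since $\Psi(\delta')\ge\Psi(\delta)/(4C_0)$, the resulting system has order at least $c\Psi(\delta)/\kappa$. Use it in Proposition 11.

At most two summands in part (b) are nonzero. The Lipschitz constant in the data is therefore at most $4C_0\sqrt\epsilon/\delta'=G$, which is Assumption 2. By Assumption 3,
$$\frac{4C_0^2\epsilon}L\max_ir_i^2\le\max\Big\{\frac{4C_0^2\epsilon}L,\frac{G^2D^2}{4L}\Big\}\le\frac\Delta2.$$
So part (a) gives Assumption 1 with $f^*=-\Delta$. Part (c) gives the remaining lower bounds.

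These losses and those of Appendix B satisfy $f(y,0)-f^*\le\Delta$ for every $y$. This proves the statement about the subclass. $\square$

### Proof of Corollary 14

Constants in this proof may depend on $q$. Partition the cube into $j^q$ equal cells, and move the mass of each nonempty cell to one of its training points. The resulting $\nu$ has at most $j^q$ atoms, so $\|\nu\|_{2/3}\le j^{q/2}$. Also $d_{1/2}(\mu_T,\nu)\le d_1(\mu_T,\nu)\le\sqrt q/j$. Take $j=\lceil3\sqrt q/\delta\rceil$ for $Q(\delta/3)$ and $j=\lceil\delta^{-2/(q+2)}\rceil$ for $\Psi(\delta)$. Together with the choice $\nu=\mu_T$, this gives the upper bounds.

On the grid, any ball of radius $t$ has mass at most $w(t)=(2t+1/J)^q$. If $d_1(\mu_T,\nu)\le\delta$, an optimal coupling moves at least half the mass by at most $2\delta$. Hence
$$Q(\delta)\ge\frac1{2w(2\delta)}\ge c\min\{n,\delta^{-q}\}.$$
If $d_{1/2}(\mu_T,\nu)=a$, at least half the mass moves by at most $4a$. Each atom of $\nu$ receives at most $w(4a)$ of this mass, so $\sum_y\nu(y)^{2/3}\ge\frac12w(4a)^{-1/3}$. Thus
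$$\|\nu\|_{2/3}+\frac a\delta\ge c\min\{\sqrt n,a^{-q/2}\}+\frac a\delta\ge c\min\{\sqrt n,\delta^{-q/(q+2)}\}.$$
Theorem 13 completes the proof. $\square$

### Proof of Theorem 15

Put $L=\bar L$, $w_i=L_i/(nL)$ and $f(i,x)=f_i(x)/(nw_i)$. Then $\bar f=\sum_iw_if(i,\cdot)$, and the condition on $f_i$ says exactly that $\nabla_xf(i,\cdot)$ is $L$-Lipschitz. With $Z=\sum_iw_i^{2/3}$, the claimed order is $n+Z^{3/2}L\Delta/\epsilon$.

**Upper bound.** Apply Proposition 6 with $\varphi_i=w_i\nabla_xf(i,\cdot)$, $\rho_i=\infty$, $v_i=w_i^{2/3}/Z$ and $\zeta=\sqrt\epsilon/12$. Then $\sum_ic_i=Z^{3/2}$, and a search succeeds with probability at least $1/2$. Check its output with $n$ calls and repeat if necessary.

**The term $Z^{3/2}L\Delta/\epsilon$.** If $Z<3$, apply Proposition 11 with the constant bump. Otherwise let $I=\{i:w_i\le Z^{-3/4}\}$ and $Z'=\sum_{i\in I}w_i^{2/3}$. The indices outside $I$ contribute at most $Z^{1/4}\sum_iw_i\le Z/2$ to $Z$, so $Z'\ge Z/2$.

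For $i\in I$, set $r_i=w_i^{-2/3}/\sqrt{Z'}\ge1$ and $b_i=r_i\mathbf 1_{\{i\}}$. For the measure $w$ on $\{1,\dots,n\}$,
$$\beta_i^2=w_i^{2/3}/Z',\qquad\beta_i^2r_i=(Z')^{-3/2}.$$
This is a bump system of order $(Z')^{3/2}$. Parts (a) and (c) of Proposition 11 give the bound.

**The term $n$.** In one dimension, start from $f(i,x)=Lx^2/2$ for all $i$. Add $\pm2\sqrt\epsilon\,x/w_i$ to one uniformly chosen component, with a uniform sign. The initial gap is $2\epsilon/L\le\Delta$, and the two signs have disjoint sets of $\epsilon$-stationary points.

The first $\lfloor n/6\rfloor$ calls meet the altered component with probability at most $1/6$. If they miss it, the answers are independent of the sign. The probability of succeeding within that many calls is therefore at most $7/12$. An algorithm with success probability at least $2/3$ makes more than $n/6$ calls with probability at least $1/12$, so its worst-case expected cost is at least $n/72$. $\square$
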